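\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Distance-Based Generalisation Bounds for Fine-Tuning\\ by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalisation bound of Gouk, Hospedales and Pontil for fine-tuned deep networks. The original proof runs two recursions over the layers, joins them with a splitting lemma, and uses three contraction inequalities. Ours is one induction and uses one comparison inequality, that of Sudakov and Fernique. The idea is to bound a neuron whose weights range over an arbitrary $\ell^1$ ball, a statement that reproduces itself from one layer to the next. The resulting bound is slightly stronger than the original: the constant is smaller, and a sum over the layers becomes a maximum.
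\end{abstract}

\section{Introduction}
Fine-tuning adapts a pre-trained network to a small dataset, often with far more weights than training examples. One explanation for its success is that the weights move only a short distance. The main theorem of \citet{gouk2021} makes this precise for the maximum absolute row sum (MARS) norm. Its complexity term does not depend on the widths of the hidden layers, and it vanishes as the permitted distance goes to zero. This paper asks how little is needed to prove that theorem.

The existing proof has three stages. A peeling lemma, proved by a recursion over the layers, bounds networks that satisfy only norm constraints. A splitting lemma separates one layer into its pre-trained part and its displacement, and passes the displacement to the peeling lemma. A second recursion then applies the splitting lemma at every depth, collecting one term per layer and carrying a remainder down to the input.

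We replace these stages with one statement. A norm constraint and a distance constraint both say that a row of weights lies in an $\ell^1$ ball, so we treat all balls at once. Let $\varepsilon$ be the largest distance any layer may move, relative to its norm bound, and assign the cost $\varepsilon\|u\|_1+r$ to the ball with centre $u$ and radius $r$. Removing a layer with norm bound $B$ turns one ball into several, whose total cost is at most $2B$ times as large. At the input, the cost bounds the complexity of a linear model. Working with Gaussian multipliers lets the same comparison inequality remove both the activation functions and the loss.

\section{Related Work}
The closest work is \citet{gouk2021}, and we know of no other proof of their theorem. We take two ideas from it: writing a weight vector as a fixed centre plus a displacement, and noting that the centre contributes zero in expectation at the input.

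The layer-by-layer analysis of networks with $\ell^1$-bounded rows appears in \citet{bartlett2002} and \citet{neyshabur2015}. The former also pass from Rademacher to Gaussian averages and handle vector-valued classes by Gaussian comparison, as we do; see also \citet{maurer2016}. \citet{golowich2018} use exponential moments to reduce the factor $2^L$ incurred at depth $L$ to order $\sqrt{L}$. \citet{barron2019} give a Gaussian version of that argument, using a Fernique-type inequality and treating the two signs of a neuron separately. These results constrain the norms of the weights, and do not improve when the weights stay near a pre-trained network.

Other distance-based bounds have been obtained from covering numbers \citep{bartlett2017,long2020}, from PAC-Bayesian analysis \citep{li2021,ju2022}, and by direct Rademacher arguments for networks with one hidden layer \citep{neyshabur2019,lei2026}. They use other measures of distance. In contrast to these studies, we keep the hypothesis class of \citet{gouk2021} unchanged. Our tools are standard, and our contribution is the choice of induction hypothesis.

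\section{Generalisation Bounds in MARS Distance}
\label{sec:theory}
We consider networks $f=f_L$ defined by $f_0(x)=x$ and $f_k(x)=\varphi(W_kf_{k-1}(x))$, where $W_k\in\R^{n_k\times n_{k-1}}$, $n_0=d$ is the input dimension, and $n_L=c$ is the number of classes. The activation $\varphi$ acts coordinatewise, is 1-Lipschitz, and satisfies $\varphi(0)=0$. The MARS norm of a matrix, $\|\cdot\|_\infty$, is the largest $\ell^1$ norm of a row. Given $B_k>0$, $D_k\ge0$, and pre-trained matrices with $\|W_k^0\|_\infty\le B_k$, the admissible weights and the loss class are
\begin{align*}
\mathcal{W}&=\{W=(W_1,\dots,W_L):\ \|W_k\|_\infty\le B_k,\ \|W_k-W_k^0\|_\infty\le D_k\text{ for all }k\},\\
\mathcal{F}_\infty&=\{(x,y)\mapsto l(y,f(x)):\ W\in\mathcal{W}\}.
\end{align*}
Each $l(y,\cdot):\R^c\to[0,1]$ is $\rho$-Lipschitz in the Euclidean norm. The $m$ training examples $(x_i,y_i)$ are independent copies of $(x,y)$, where $\|x\|_\infty\le C_\infty$. We treat the pre-trained matrices as fixed. Random matrices that are independent of the training examples are covered by conditioning on them.

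\begin{theorem}
\label{thm:main}
Let $\delta\in(0,1)$ and $\varepsilon=\max_k D_k/B_k$. With probability at least $1-\delta$, every $W\in\mathcal{W}$ satisfies
\begin{equation}
\label{eq:main}
\E[l(y,f(x))]\le\frac1m\sum_{i=1}^m l(y_i,f(x_i))
+\frac{2\sqrt{\pi}\sqrt{\log(2d)}\,c\rho C_\infty\,\varepsilon\prod_{k=1}^L2B_k}{\sqrt m}
+3\sqrt{\frac{\log(2/\delta)}{2m}}.
\end{equation}
\end{theorem}

Theorem~1 of \citet{gouk2021} is this statement with $4$ in place of $2\sqrt\pi\approx3.54$ and $\sum_kD_k/B_k$ in place of $\varepsilon$, so it follows immediately. Appendix~\ref{app:main} contains the complete proof. The condition $\varphi(0)=0$ is not written in their statement, but their peeling lemma uses it, and Appendix~\ref{app:zero} shows that their bound is false without it.

Changing one step of the induction also removes the factor $2^L$, with no additional tools. This variant is proved in Appendix~\ref{app:depth} and plays no part in the proof of Theorem~\ref{thm:main}.

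\begin{theorem}
\label{thm:depth}
Theorem~\ref{thm:main} remains true when the middle term on the right of \eqref{eq:main} is replaced by
\begin{equation*}
\frac{\sqrt{2\pi}\,\big(\sqrt{2\log(2d)}+L\big)\,c\rho C_\infty\sum_{k=1}^L\frac{D_k}{B_k}\prod_{k=1}^LB_k}{\sqrt m}.
\end{equation*}
\end{theorem}

Both improvements are by-products, and could also be reached by refining the original proof: (i) the maximum appears if one keeps the exact power of two in each term of its second recursion; and (ii) \citet{gouk2021} themselves suggest the method of \citet{golowich2018} for reducing the dependence on depth.

\section{Conclusion}
The MARS distance bound follows from one induction over the layers, just as the classical norm-based bound does. Once the centre and radius of a neuron's weights are left free in the induction hypothesis, the peeling and splitting lemmas are no longer needed.

\begin{thebibliography}{99}
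\small
\bibitem[Barron and Klusowski(2019)]{barron2019}
A.~R. Barron and J.~M. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.

\bibitem[Bartlett and Mendelson(2002)]{bartlett2002}
P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{Journal of Machine Learning Research}, 3:463--482, 2002.

\bibitem[Bartlett et~al.(2017)]{bartlett2017}
P.~L. Bartlett, D.~J. Foster, and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. In \emph{NeurIPS}, 2017.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Golowich et~al.(2018)]{golowich2018}
N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of neural networks. In \emph{COLT}, 2018.

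\bibitem[Gouk et~al.(2021)]{gouk2021}
H.~Gouk, T.~M. Hospedales, and M.~Pontil. Distance-based regularisation of deep networks for fine-tuning. In \emph{ICLR}, 2021. arXiv:2002.08253.

\bibitem[Ju et~al.(2022)]{ju2022}
H.~Ju, D.~Li, and H.~R. Zhang. Robust fine-tuning of deep neural networks with Hessian-based generalization guarantees. In \emph{ICML}, 2022.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lei and Xie(2026)]{lei2026}
Y.~Lei and Y.~Xie. Towards initialization-dependent and non-vacuous generalization bounds for overparameterized shallow neural networks. arXiv:2604.00505, 2026.

\bibitem[Li and Zhang(2021)]{li2021}
D.~Li and H.~R. Zhang. Improved regularization and robustness for fine-tuning in neural networks. In \emph{NeurIPS}, 2021.

\bibitem[Long and Sedghi(2020)]{long2020}
P.~M. Long and H.~Sedghi. Generalization bounds for deep convolutional neural networks. In \emph{ICLR}, 2020.

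\bibitem[Maurer(2016)]{maurer2016}
A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016.

\bibitem[Mohri et~al.(2018)]{mohri2018}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.

\bibitem[Neyshabur et~al.(2015)]{neyshabur2015}
B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. In \emph{COLT}, 2015.

\bibitem[Neyshabur et~al.(2019)]{neyshabur2019}
B.~Neyshabur, Z.~Li, S.~Bhojanapalli, Y.~LeCun, and N.~Srebro. The role of over-parametrization in generalization of neural networks. In \emph{ICLR}, 2019.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, first edition, 2018.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Throughout, the $\sigma_i$ are uniform random signs and the $g_i$ and $g_{ij}$ are standard Gaussian variables, all independent. We first record the textbook material that we use.

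\begin{definition}
On a sample $z_1,\dots,z_m$, a class $\mathcal{C}$ of real functions has empirical Rademacher complexity $\hat{\mathcal{R}}(\mathcal{C})=\frac1m\E_\sigma\sup_{h\in\mathcal{C}}\sum_{i=1}^m\sigma_ih(z_i)$.
\end{definition}

\begin{theorem}[{\citealp[Theorem~3.3]{mohri2018}}]
\label{thm:standard}
Let the functions in $\mathcal{C}$ take values in $[0,1]$, and let $z_1,\dots,z_m$ be independent copies of $z$. With probability at least $1-\delta$, every $h\in\mathcal{C}$ satisfies
\begin{equation*}
\E[h(z)]\le\frac1m\sum_{i=1}^mh(z_i)+2\hat{\mathcal{R}}(\mathcal{C})+3\sqrt{\frac{\log(2/\delta)}{2m}}.
\end{equation*}
\end{theorem}

\begin{theorem}[{Sudakov--Fernique; \citealp[Theorem~7.2.11]{vershynin2018}}]
\label{thm:sf}
If two centred Gaussian processes satisfy $\E(X_t-X_{t'})^2\le\E(Y_t-Y_{t'})^2$ for all $t,t'$, then $\E\sup_tX_t\le\E\sup_tY_t$.
\end{theorem}

In particular, if $\psi_1,\dots,\psi_m:\R^n\to\R$ are $\lambda$-Lipschitz and $t=(t_1,\dots,t_m)$ ranges over a bounded subset of $(\R^n)^m$, then
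\begin{equation}
\label{eq:contraction}
\E\sup_t\sum_ig_i\psi_i(t_i)\;\le\;\lambda\,\E\sup_t\sum_{i,j}g_{ij}t_{ij}\;\le\;\lambda\sum_{j=1}^n\E\sup_t\sum_ig_it_{ij}.
\end{equation}
The first step is Theorem~\ref{thm:sf}, since $\sum_i(\psi_i(t_i)-\psi_i(t_i'))^2\le\lambda^2\sum_{i,j}(t_{ij}-t'_{ij})^2$. The second takes the supremum separately for each $j$. We also use the bound $\E\|Z\|_\infty\le s\sqrt{2\log(2d)}$ for a centred Gaussian vector $Z\in\R^d$ whose coordinates have variance at most $s^2$ \citep[Section~2.5]{boucheron2013}.

Now fix the sample and let $Z_k=\sum_ig_if_k(x_i)$, a vector in $\R^{n_k}$ that depends on $W$. For $u\in\R^{n_k}$ and $r\ge0$, define
\begin{equation*}
G_k(u,r)=\E\sup_{W\in\mathcal{W}}\ \sup_{\|v-u\|_1\le r}v^TZ_k
=\E\sup_{W\in\mathcal{W}}\big[u^TZ_k+r\|Z_k\|_\infty\big].
\end{equation*}
This is the unnormalised Gaussian complexity of a linear neuron that reads layer $k$, with weights in the $\ell^1$ ball of centre $u$ and radius $r$.

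\begin{lemma}
\label{lem:ball}
Let $M_k=\sqrt{2m\log(2d)}\,C_\infty\prod_{j=1}^k2B_j$. For all $0\le k\le L$, $u\in\R^{n_k}$, and $r\ge0$,
\begin{equation*}
G_k(u,r)\le(\varepsilon\|u\|_1+r)M_k.
\end{equation*}
\end{lemma}

\begin{proof}
The vector $Z_0=\sum_ig_ix_i$ does not depend on $W$, and its coordinates are centred Gaussians of variance at most $mC_\infty^2$. Hence $G_0(u,r)=r\,\E\|Z_0\|_\infty\le rM_0$.

For $k\ge1$, let $S(v)=\sum_ig_i\varphi(v^Tf_{k-1}(x_i))$, and write $w_j$ and $w_j^0$ for the rows of $W_k$ and $W_k^0$. The $j$th coordinate of $Z_k$ is $S(w_j)$, so for every $W\in\mathcal{W}$,
\begin{equation}
\label{eq:pointwise}
u^TZ_k+r\|Z_k\|_\infty\le\sum_j\ \sup_{\|v-w_j^0\|_1\le D_k}u_jS(v)
+\sup_{\|v\|_1\le B_k}rS(v)+\sup_{\|v\|_1\le B_k}\big(-rS(v)\big).
\end{equation}
Here the last two suprema are non-negative because $S(0)=0$, so their sum is at least $r|S(w_j)|$ for every $j$. In each term, take the supremum over $W$ and the expectation, and apply \eqref{eq:contraction} with $n=1$, $t_i=v^Tf_{k-1}(x_i)$, and $\psi_i=u_j\varphi$ or $\pm r\varphi$. This gives
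\begin{equation}
\label{eq:step}
G_k(u,r)\le\sum_j|u_j|\,G_{k-1}(w_j^0,D_k)+2r\,G_{k-1}(0,B_k).
\end{equation}
By induction, $G_{k-1}(w_j^0,D_k)\le(\varepsilon B_k+D_k)M_{k-1}\le\varepsilon M_k$ and $2G_{k-1}(0,B_k)\le2B_kM_{k-1}=M_k$. Substituting these into \eqref{eq:step} proves the claim.
\end{proof}

The theorem is the case of radius zero at the output layer.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The variable $g_i$ has the same law as $\sigma_i|g_i|$, and $\E|g_i|=\sqrt{2/\pi}$. Apply Jensen's inequality to the $|g_i|$, then \eqref{eq:contraction} with $\psi_i=l(y_i,\cdot)$ and $t_i=f(x_i)$, and then Lemma~\ref{lem:ball} with the standard basis vectors $e_j$:
\begin{equation*}
\sqrt{2/\pi}\;m\,\hat{\mathcal{R}}(\mathcal{F}_\infty)
\le\E\sup_{W\in\mathcal{W}}\sum_ig_i\,l(y_i,f(x_i))
\le\rho\sum_{j=1}^cG_L(e_j,0)
\le c\rho\,\varepsilon M_L.
\end{equation*}
Thus $2\hat{\mathcal{R}}(\mathcal{F}_\infty)\le\sqrt{2\pi}\,c\rho\,\varepsilon M_L/m$, which is the middle term of \eqref{eq:main}. Theorem~\ref{thm:standard} supplies the other two.
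\end{proof}

\section{Proof of Theorem~\ref{thm:depth}}
\label{app:depth}
The factor of two in \eqref{eq:step} pays for a choice of sign. One extra Gaussian variable, $g_0$, can pay for it instead.

\begin{proof}
Let $P_k=C_\infty\prod_{j\le k}B_j$. Since $|\varphi(t)|\le|t|$, we have $|\varphi(v^Tf_{k-1}(x_i))|\le P_k$ whenever $\|v\|_1\le B_k$. Consider the processes
\begin{equation*}
X=sS(v),\qquad Y=v^TZ_{k-1}+s\sqrt m\,P_k\,g_0,
\end{equation*}
indexed by $W\in\mathcal{W}$, $\|v\|_1\le B_k$, and $s=\pm1$. For two indices with the same sign, $\E(X-X')^2\le\E(Y-Y')^2$ because $\varphi$ is 1-Lipschitz. For opposite signs, $\E(X-X')^2\le4mP_k^2\le\E(Y-Y')^2$. Theorem~\ref{thm:sf} therefore gives
\begin{equation*}
\E\sup_W\|Z_k\|_\infty\le\E\sup X\le G_{k-1}(0,B_k)+\sqrt m\,P_k,
\end{equation*}
and this quantity may replace $2G_{k-1}(0,B_k)$ in \eqref{eq:step}.

Put $\eta_k=\sum_{j\le k}D_j/B_j$ and $N_k=(\sqrt{2\log(2d)}+k)\sqrt m\,P_k$, so that $N_k=B_kN_{k-1}+\sqrt m\,P_k$. We claim that $G_k(u,r)\le(\eta_k\|u\|_1+r)N_k$. The base case is unchanged, and the inductive step reads
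\begin{equation*}
G_k(u,r)\le\|u\|_1(\eta_{k-1}B_k+D_k)N_{k-1}+r\big(B_kN_{k-1}+\sqrt m\,P_k\big)\le(\eta_k\|u\|_1+r)N_k.
\end{equation*}
The proof of Theorem~\ref{thm:main} now applies with $\eta_LN_L$ in place of $\varepsilon M_L$.
\end{proof}

\section{Comparison with the Previous Proof}
Our proof uses neither lemma of \citet{gouk2021}, nor any earlier bound for networks. The Gaussian analogue of their peeling lemma is the case $(u,r)=(0,1)$ of Lemma~\ref{lem:ball}, and the result of their second recursion corresponds to the case $(e_j,0)$. Measuring every layer by the same $\varepsilon$ makes both parts of the cost grow by the same factor, $2B_k$. As a consequence, there is no sum to collect, no remainder to carry, and no separate calculation for the output layer.

Their proof uses three contraction inequalities: that of \citet{ledoux1991} with absolute values for peeling, the one-sided version for splitting, and that of \citet{maurer2016} for the loss. Inequality~\eqref{eq:contraction} serves all three purposes. The single induction does not depend on this choice of tool. Lemma~\ref{lem:ball} has the same proof with $\sigma_i$ in place of $g_i$, using one-sided contraction for the step and Massart's lemma for the base case. Maurer's inequality then gives \eqref{eq:main} with the original constant $4$.

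\section{Activations That Do Not Vanish at Zero}
\label{app:zero}
The following example shows that the bound of \citet{gouk2021} needs a condition on $\varphi(0)$. Take $\varphi(t)=1+t$, $L=2$, $d=n_1=1$, $c=2m$, $W_k^0=0$, and $B_k=D_k=1$. Let $x=0$, let $y$ be uniform on $\{1,\dots,c\}$, and let $l(y,z)=\min(1,|z_y|)$. The score of class $y$ is $1+(W_2)_y$. Setting $(W_2)_y=-1$ for the observed labels and $0$ for the others gives training loss zero and expected loss at least $1/2$, on every sample. However, $C_\infty$ may be taken arbitrarily small, so the claimed bound falls below $1/2$ once $m>18\log(2/\delta)$.

Our induction supplies a correction for a general 1-Lipschitz activation. Since $|S(w_j)-S(0)|\le\sup S+\sup(-S)$, with suprema over $\|v\|_1\le B_k$, inequality \eqref{eq:pointwise} holds after adding $r|S(0)|$ to its right side. This term has expectation at most $r|\varphi(0)|\sqrt m$. Lemma~\ref{lem:ball} therefore holds with the same $M_0$ and $M_k=2B_kM_{k-1}+|\varphi(0)|\sqrt m$, and \eqref{eq:main} holds with middle term $\sqrt{2\pi}\,c\rho\,\varepsilon M_L/m$.

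\end{document}
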